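\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Duality for penalized transport and hedging problems\\ via minimizing sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the duality theorem of Eckstein and Kupper for penalized superhedging functionals, which covers optimal transport with entropic or $L^p$ regularization. The optimal measure is constructed directly. A midpoint estimate shows that the densities attached to all minimizing sequences have one common limit, and a line search shows that this limit is admissible and optimal. The proof uses only calculus in one variable and basic integration theory. It needs no separation, minimax, weak compactness or representation theorem.
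\end{abstract}

\section{Introduction}

We study penalized hedging problems of the form
\[
\phi_{\theta,\gamma}(f)=\inf_{h\in\cH}J(h),\qquad J(h)=\int h\,d\mu_0+\int\beta_\gamma(f-h)\,d\theta,
\]
where $\cH$ is a linear space of bounded functions, $\mu_0$ and $\theta$ are probability measures, and the convex function $\beta_\gamma$ charges violations of the constraint $h\ge f$. Eckstein and Kupper \cite{EK} use these problems to compute optimal transport values and superhedging prices with neural networks. Their main result \cite[Theorem 2.2]{EK} is the identity
\begin{equation}\label{eq:intro}
\phi_{\theta,\gamma}(f)=\max_{\mu\in\Q}\Big\{\int f\,d\mu-\int\beta_\gamma^\ast\Big(\frac{d\mu}{d\theta}\Big)\,d\theta\Big\},
\end{equation}
where $\Q$ consists of the probability measures that agree with $\mu_0$ on $\cH$. The theorem also bounds the error caused by the penalty, and states that a minimizer $\hat h$ of $J$ yields a maximizer with density $\beta_\gamma'(f-\hat h)$.

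If $\hat h$ exists, then \eqref{eq:intro} follows by differentiating $J$ at $\hat h$. In general there is no minimizer, and the optimal measure is obtained from an abstract existence theorem. We show that differentiation is still enough.

\paragraph{Summary of the approach}
To each $g\in\cH$ we attach the function $\rho_g=\beta_\gamma'(f-g)$. The tangent of $J$ at $g$ is the affine function $L(\cdot,\rho_g)$, where
\[
L(h,\rho)=\int h\,d\mu_0+\int\big((f-h)\rho-\beta_\gamma^\ast(\rho)\big)\,d\theta .
\]
The proof rests on two observations. First, if $g$ and $h$ are almost optimal, then their midpoint cannot be much better, and this forces $\rho_g$ and $\rho_h$ to be close. Hence $\rho_{h_n}$ has the same limit $\hat\rho$ for all minimizing sequences $(h_n)$.

Second, we may therefore adapt the sequence to a given $h\in\cH$. We replace $h_n$ by the best point on the segment from $h_n$ to $h$. The tangent at this point does not decrease towards $h$, and Fatou's lemma gives
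\begin{equation}\label{eq:introkey}
L(h,\hat\rho)\ge\inf J .
\end{equation}
An affine function that is bounded below on a linear space is constant. Thus \eqref{eq:introkey} shows at once that $\hat\rho$ satisfies the constraints and that it closes the duality gap.

\paragraph{Method of proof: Related literature}
The proof in \cite{EK} applies a nonlinear Daniell--Stone theorem \cite{CKT} to $\phi_{\theta,\gamma}$. It then computes the conjugate of an infimal convolution and invokes the variational formula for divergences over continuous test functions. The formula for the maximizer is verified separately.

Identities of the type \eqref{eq:intro} are also familiar in convex analysis. A standard route combines Fenchel duality in $L^\infty$ with Rockafellar's description \cite{Ro} of the conjugate of an integral functional on finitely additive measures; see \cite{BLNS} for an application to transport. L\'eonard \cite{Le} treats general constraints by the Hahn--Banach theorem in Orlicz spaces. Related formulas are derived by convex duality in \cite{AH,BDKPR,TG}. One can also combine a minimax theorem with weak compactness in $L^1$. All these arguments take the optimal measure from a general theorem of functional analysis. For transport with a product reference measure, Di Marino and Gerolin \cite{DG} and, in the quadratic case, Nutz \cite{Nu} instead construct optimal potentials. This uses the structure of the marginal constraints.

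Our technique comes from the theory of information projections. The midpoint argument is that of the Hilbert projection theorem, which Csisz\'ar \cite{Cs75} adapted to relative entropy. The idea of moving a minimizing sequence towards a fixed competitor without changing its limit goes back to Tops{\o}e \cite{To}; see also \cite{Cs95}. The closest work is that of Csisz\'ar and Mat\'u\v{s} \cite[Theorem 9.5]{CM}. For finitely many moment constraints they construct the analogue of $\hat\rho$, called the generalized dual solution, and \eqref{eq:introkey} is a version of the Pythagorean inequalities of that theory. In their setting the limit may violate the constraints, and the absence of a duality gap is derived from finite-dimensional convex analysis under a constraint qualification.

\paragraph{Contribution}
We show that in the setting of \cite{EK} these two devices prove the duality theorem itself, for arbitrarily many constraints. The theorem is obtained in full, without additional assumptions. The only results imported from integration theory are dominated convergence, Fatou's lemma and the completeness of $L^1$, including the existence of almost surely convergent subsequences.

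The simplification is that the candidate is a function from the start. There is no linear functional to be found by separation, no countable additivity or absolute continuity to be checked, and no conjugate to be computed on a function space. The formula for the maximizer needs no argument of its own, since it is the case of a constant minimizing sequence.

\paragraph{Structure of the paper}
Section \ref{sec:results} contains the setting and the statements, and Section \ref{sec:proofs} the proofs. Appendix \ref{sec:app} recalls the duality for the unpenalized problem. It belongs to the setting of \cite{EK} and is not used in Section \ref{sec:proofs}.

\section{Regularized hedging functionals and their optimizers}\label{sec:results}

We work in the framework of \cite[Section 2]{EK}. The space $\X$ is Polish, $\mathcal{P}(\X)$ denotes its Borel probability measures, and $C_b(\X)$ its bounded continuous real functions. Fix $\mu_0\in\mathcal{P}(\X)$ and a linear subspace $\cH\subseteq C_b(\X)$ with $1\in\cH$. For $f\in C_b(\X)$ put
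\begin{equation}\label{eq:phi}
\phi(f):=\inf\Big\{\int h\,d\mu_0: h\in\cH,\ h\ge f\Big\},
\end{equation}
and let $\Q$ be the set of all $\mu\in\mathcal{P}(\X)$ with $\int h\,d\mu=\int h\,d\mu_0$ for every $h\in\cH$. A standing assumption in \cite{EK} is that $f_n\downarrow0$ implies $\phi(f_n)\downarrow0$. It ensures that
\begin{equation}\label{eq:primal}
\phi(f)=\max_{\mu\in\Q}\int f\,d\mu ,
\end{equation}
see Appendix \ref{sec:app}. An \emph{$\varepsilon$-optimizer} of \eqref{eq:primal} is a measure $\mu_\varepsilon\in\Q$ with $\int f\,d\mu_\varepsilon\ge\phi(f)-\varepsilon$.

\begin{example}
If $\X=\R^d$ and $\cH$ consists of the sums $h_1(x_1)+\dots+h_d(x_d)$ with $h_i\in C_b(\R)$, then $\Q$ is the set of couplings of the marginals of $\mu_0$, and \eqref{eq:primal} is the multi-marginal transport problem. Further linear constraints are imposed by enlarging $\cH$.
\end{example}

\subsection{Duality for the penalized functional}

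Let $\theta\in\mathcal{P}(\X)$ and $\gamma>0$. Let $\beta\colon\R\to\R_+$ be convex, nondecreasing and differentiable, with $\beta(x)/x\to\infty$ as $x\to\infty$. Its conjugate $\beta^\ast(y):=\sup_{x\in\R}\{xy-\beta(x)\}$ is finite on $\R_+$ and bounded below by $-\beta(0)$. The rescaled penalty $\beta_\gamma(x):=\beta(\gamma x)/\gamma$ has conjugate $\beta_\gamma^\ast=\beta^\ast/\gamma$. Define
\begin{equation}\label{eq:pen}
\phi_{\theta,\gamma}(f):=\inf_{h\in\cH}\Big\{\int h\,d\mu_0+\int\beta_\gamma(f-h)\,d\theta\Big\}.
\end{equation}
The integral $\int\beta^\ast(\frac{d\mu}{d\theta})\,d\theta$ is read as $+\infty$ unless $\mu\ll\theta$. The following statement is \cite[Theorem 2.2]{EK}.

\begin{theorem}[Eckstein and Kupper]\label{thm:main}
Let $f\in C_b(\X)$, and assume that some $\pi\in\Q$ satisfies $\pi\ll\theta$ and $\int\beta^\ast(\frac{d\pi}{d\theta})\,d\theta<\infty$.
\begin{itemize}
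\item[(a)] One has
\begin{equation}\label{eq:dual}
\phi_{\theta,\gamma}(f)=\max_{\mu\in\Q}\Big\{\int f\,d\mu-\frac1\gamma\int\beta^\ast\Big(\frac{d\mu}{d\theta}\Big)\,d\theta\Big\}.
\end{equation}
\item[(b)] For each $\varepsilon$-optimizer $\mu_\varepsilon\ll\theta$ of \eqref{eq:primal} with $\int\beta^\ast(\frac{d\mu_\varepsilon}{d\theta})\,d\theta<\infty$,
\begin{equation}\label{eq:bounds}
\phi_{\theta,\gamma}(f)-\frac{\beta(0)}{\gamma}\le\phi(f)\le\phi_{\theta,\gamma}(f)+\frac1\gamma\int\beta^\ast\Big(\frac{d\mu_\varepsilon}{d\theta}\Big)\,d\theta+\varepsilon .
\end{equation}
\item[(c)] If $\hat h\in\cH$ attains the infimum in \eqref{eq:pen}, then $\beta_\gamma'(f-\hat h)$ is the $\theta$-density of a measure $\hat\mu\in\Q$ which attains the maximum in \eqref{eq:dual}.
\end{itemize}
\end{theorem}

\begin{remark}
Our proof uses neither the topology of $\X$ nor the continuity of $\phi$ from above. With $\varepsilon$-optimizers defined as above, it applies verbatim to bounded measurable functions on any measurable space. This includes the indicator payoffs in \cite[Sections 4.1 and 4.5]{EK}.
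\end{remark}

\subsection{Approximation of the optimal measure}

The hypothesis of part (c) can fail even on two points.

\begin{example}
Let $\X=\{0,1\}$, $\cH=C_b(\X)$, $\mu_0=\delta_0$, $\theta=\frac12(\delta_0+\delta_1)$ and $\beta(x)=e^{x-1}$. Theorem \ref{thm:main} applies with $\pi=\delta_0$. The objective in \eqref{eq:pen} is strictly decreasing in $h(1)$, so it has no minimizer.
\end{example}

The proof shows that the formula in (c) always holds in the limit. This supports its use with approximate minimizers in \cite[Section 4]{EK}. For finitely many constraints, compare \cite[Section 9]{CM}.

\begin{proposition}\label{prop:conv}
Under the assumptions of Theorem \ref{thm:main}, there is a maximizer $\hat\mu$ of \eqref{eq:dual} such that
\[
\beta_\gamma'(f-h_n)\to\frac{d\hat\mu}{d\theta}\quad\text{in $\theta$-probability}
\]
for every minimizing sequence $(h_n)$ of \eqref{eq:pen}. If $\int\beta_\gamma'(f-h_n)\,d\theta\to1$, then the convergence holds in $L^1(\theta)$.
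\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Write $b:=\beta_\gamma$ and $v:=\phi_{\theta,\gamma}(f)$. Let $J(h)$ and $G(\mu)$ be the expressions in braces in \eqref{eq:pen} and \eqref{eq:dual}. The derivative $b'$ is nonnegative, nondecreasing and continuous, so $\rho_h:=b'(f-h)$ is a bounded nonnegative function for each $h\in\cH$.

\medskip
1) \emph{Weak duality.} For $x\in\R$ and $y\in\R_+$ put $\ell(x,y):=xy-b^\ast(y)$, and put $\ell(x,\infty):=-\infty$. By the definition of $b^\ast$ and the convexity of $b$,
\begin{equation}\label{eq:young}
\ell(x,y)\le b(x)=\ell(x,b'(x))\qquad\text{and}\qquad \ell(x,y)\le b(x+1)-y .
\end{equation}
For $h\in\cH$ and measurable $\rho\colon\X\to[0,\infty]$ we may therefore define
\[
L(h,\rho):=\int h\,d\mu_0+\int\ell(f-h,\rho)\,d\theta\in[-\infty,\infty),
\]
and we have $L(h,\rho)\le J(h)=L(h,\rho_h)$. If $\rho$ is $\theta$-integrable, then
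\begin{equation}\label{eq:affine}
L(h,\rho)=L(0,\rho)+\int h\,d\mu_0-\int h\rho\,d\theta .
\end{equation}
In particular, if $\mu\in\Q$ has density $\rho$, then $G(\mu)=L(0,\rho)=L(h,\rho)\le J(h)$ for all $h\in\cH$. Hence $G\le v$ on $\Q$, and $v$ is finite because $-\infty<G(\pi)\le v\le J(0)$.

\medskip
2) \emph{All minimizing sequences give the same limit.} The map $T(y):=y/(1+y)$ is increasing and $1$-Lipschitz on $\R_+$, and extends to a homeomorphism $[0,\infty]\to[0,1]$. The function $\sigma:=T\circ b'$ is bounded, monotone and continuous, hence uniformly continuous. Given $\eta>0$, choose $\delta>0$ such that $\sigma$ varies by at most $\eta$ on intervals of length $\delta$. Then
\begin{equation}\label{eq:mid}
b(x)+b(z)-2b\Big(\frac{x+z}2\Big)\ge\delta\big(|\sigma(z)-\sigma(x)|-2\eta\big)\qquad\text{for all }x,z\in\R .
\end{equation}
Indeed, let $x\le z$. If $z-x\le2\delta$, the right side is nonpositive and the left side is nonnegative. Otherwise the left side equals
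\[
\int_0^{(z-x)/2}\big(b'(z-t)-b'(x+t)\big)\,dt\ge\int_0^\delta\big(\sigma(z-t)-\sigma(x+t)\big)\,dt\ge\delta\big(\sigma(z)-\sigma(x)-2\eta\big).
\]
For $g,h\in\cH$, insert $x=f-g$ and $z=f-h$ in \eqref{eq:mid} and integrate with respect to $\theta$. The left side becomes $J(g)+J(h)-2J(\frac{g+h}2)$. Since $J(\frac{g+h}2)\ge v$, we get
\[
\int|T(\rho_g)-T(\rho_h)|\,d\theta\le2\eta+\frac{J(g)+J(h)-2v}{\delta}.
\]
As $\eta$ is arbitrary, $(T(\rho_{h_n}))$ is a Cauchy sequence in $L^1(\theta)$ whenever $J(h_n)\to v$, and its limit does not depend on $(h_n)$. We write this limit as $T(\hat\rho)$ with a measurable $\hat\rho\colon\X\to[0,\infty]$.

\medskip
3) \emph{A line search.} We claim that
\begin{equation}\label{eq:key}
L(h,\hat\rho)\ge v\qquad\text{for all }h\in\cH .
\end{equation}
Fix $h$ and a minimizing sequence $(h_n)$. By dominated convergence $J$ is differentiable along lines, so it has a minimizer $g_n$ on the segment from $h_n$ to $h$. Moving from $g_n$ towards $h$ cannot decrease $J$. Together with \eqref{eq:affine} this gives
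\[
0\le\frac{d}{dt}\Big|_{t=0}J\big(g_n+t(h-g_n)\big)=\int(h-g_n)\,d\mu_0-\int(h-g_n)\rho_{g_n}\,d\theta=L(h,\rho_{g_n})-J(g_n),
\]
so that $L(h,\rho_{g_n})\ge v$. Since $J(g_n)\le J(h_n)$, the sequence $(g_n)$ is again minimizing. By 2), after passing to a subsequence, $\rho_{g_n}\to\hat\rho$ holds $\theta$-almost surely in $[0,\infty]$.

The function $\ell(x,\cdot)$ is upper semicontinuous on $\R_+$ as an infimum of affine functions, and at $\infty$ by the last inequality in \eqref{eq:young}. Moreover, $\ell(f-h,\rho_{g_n})$ lies below the bounded function $b(f-h)$. Fatou's lemma therefore yields $L(h,\hat\rho)\ge\limsup_nL(h,\rho_{g_n})\ge v$.

\medskip
4) \emph{Conclusion.} By \eqref{eq:key} and \eqref{eq:young},
\[
v\le L(0,\hat\rho)\le\int b(f+1)\,d\theta-\int\hat\rho\,d\theta .
\]
Thus $L(0,\hat\rho)$ is finite and $d\hat\mu:=\hat\rho\,d\theta$ is a finite measure. By \eqref{eq:affine} and \eqref{eq:key}, the linear functional $h\mapsto\int h\,d\mu_0-\int h\,d\hat\mu$ is bounded below on $\cH$, so it vanishes. Since $1\in\cH$, this means that $\hat\mu\in\Q$. Finally $G(\hat\mu)=L(0,\hat\rho)\ge v$, which together with 1) proves (a).

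If $h\in\cH$ and $h\ge f$, then $v\le J(h)\le\int h\,d\mu_0+\beta(0)/\gamma$. Taking the infimum over such $h$ gives the first inequality in \eqref{eq:bounds}. The second follows from $\phi(f)\le\int f\,d\mu_\varepsilon+\varepsilon$ and $G(\mu_\varepsilon)\le v$. This proves (b).

If $\hat h$ is a minimizer, then 2), applied to the constant sequence $h_n=\hat h$, gives $\hat\rho=\beta_\gamma'(f-\hat h)$ $\theta$-almost surely. This proves (c). \qed

\subsection{Proof of Proposition \ref{prop:conv}}

Let $\hat\mu$ and $\hat\rho$ be as above. By 2) we have $T(\rho_{h_n})\to T(\hat\rho)$ in $L^1(\theta)$, and by 4) the function $\hat\rho$ is $\theta$-almost surely finite. Hence $\rho_{h_n}\to\hat\rho$ in $\theta$-probability. Further,
\[
\int|\rho_{h_n}-\hat\rho|\,d\theta=2\int(\hat\rho-\rho_{h_n})^+\,d\theta+\int\rho_{h_n}\,d\theta-1 .
\]
The first integral on the right tends to zero by dominated convergence, because $(\hat\rho-\rho_{h_n})^+\le\hat\rho$. The second assertion follows. \qed

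\appendix
\section{Duality for the unpenalized functional}\label{sec:app}

For completeness we recall the standard derivation of \eqref{eq:primal} from continuity from above. Its only role here is to confirm that $\varepsilon$-optimality may be measured against either side of \eqref{eq:primal}. We use the classical Daniell--Stone theorem \cite[Theorem 4.5.2]{Du} in the following form: if $\Lambda$ is a positive linear functional on $C_b(\X)$ and $\Lambda(f_n)\to0$ whenever $f_n\downarrow0$ pointwise, then $\Lambda$ is the integral with respect to a finite Borel measure.

The functional \eqref{eq:phi} is real-valued and sublinear, and $\phi(h)=\int h\,d\mu_0$ for $h\in\cH$. Fix $f\in C_b(\X)$. The Hahn--Banach theorem gives a linear $\Lambda\le\phi$ with $\Lambda(f)=\phi(f)$. It is positive, since $g\le0$ implies $\Lambda(g)\le\phi(g)\le0$. If $f_n\downarrow0$, then $0\le\Lambda(f_n)\le\phi(f_n)\to0$. Hence $\Lambda$ is the integral with respect to a measure $\mu$. Applying $\Lambda\le\phi$ to $\pm h$ for $h\in\cH$ shows that $\mu\in\Q$. Conversely, if $\nu\in\Q$ and $h\in\cH$ with $h\ge f$, then $\int f\,d\nu\le\int h\,d\mu_0$, and so $\int f\,d\nu\le\phi(f)$. This proves \eqref{eq:primal}.

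\end{document}
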